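\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\La}{\mathcal{L}_{\mathrm{attn}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{Learned Features Align Exactly with the\\ Singular Vectors of Attention Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular vectors of an attention head often point along the features that the head uses. Franco, Loughridge and Crovella proved exact alignment for one feature pair, with frozen isotropic features and a target that is itself an attention head. We prove it for any number of pairs within the capacity of the model, with learned features and a target defined by which features are present. In their ReLU toy model, with weight decay on the features, every global minimizer is exactly aligned once the weight of the attention loss passes an explicit threshold. The attended features are then orthogonal to all others, and the singular values are proportional to the target logits. The threshold is bounded independently of the total number of features, the hidden dimension and the context length. Neither the threshold nor control of the feature norms can be dropped. We also show that isotropy alone does not give alignment for this target: with frozen isotropic features, the top left singular vector can be asymptotically orthogonal to the feature of interest.
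\end{abstract}

\section{Introduction}

To read the computation of a language model, one has to know which directions in its activation space carry features. Empirical work has found such directions among the singular vectors of a head's QK matrix $\Omega=W_Q^\top W_K$ \cite{merullo,fc}. Franco, Loughridge and Crovella \cite{flc} call this \emph{singular vector--feature (SVF) alignment}, and they began its theoretical study.

Their main theorem fixes query features $X$ and key features $Y$, with $\Sigma_X=XX^\top$ and $\Sigma_Y=YY^\top$, and singles out one pair $(x_1,y_1)$. In the formal statement the target attention comes from the head $\Omega_T=\alpha(\Sigma_X^{-1}x_1)(\Sigma_Y^{-1}y_1)^\top$, and the conclusion is that cross-entropy is minimized only at $\Omega_T$. If the features are isotropic, the singular vectors of $\Omega_T$ are $x_1$ and $y_1$.

The experiments in \cite{flc} show much more. There the target depends on feature presence, which no head may be able to reproduce when features are in superposition. The features are learned together with the head, many pairs align at once, and the attended features become orthogonal to the rest.

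\begin{tcolorbox}[colback=red!5!white,colframe=red!50!black,title=Research Questions]
Does the joint objective force many feature pairs to orthogonalize and align? Can this be exact while the attention loss has only finite weight? Would isotropy have been enough without feature learning?
\end{tcolorbox}

The difficulty is that the two losses compete. Reconstruction benefits from packing several features into each dimension, while attention needs certain features to be readable without interference. One might expect the optimum to be a compromise that keeps a little interference. We show that beyond a finite threshold it keeps none.

\begin{tcolorbox}[colback=red!5!white,colframe=red!50!black,title=Main Results]
\begin{itemize}
\item Above a dimension-free threshold, every global minimizer has exact SVF alignment for all pairs of interest (Theorem~\ref{thm:main}, Corollary~\ref{cor:svd}). No geometry is assumed of the features.
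\item A threshold is necessary, and so is some control of the feature norms (Theorem~\ref{thm:necessary}).
\item For frozen features in heavy superposition, we find the optimal head to leading order. Isotropy does not imply alignment there (Theorem~\ref{thm:frozen}, Corollary~\ref{cor:iso}).
\end{itemize}
\end{tcolorbox}

\section{Background}

The closest work is \cite{flc}. Besides the theorem above, it bounds the misalignment of a single pair when the features are nearly isotropic. It also has an orthogonalization theorem, in which the head is frozen, there are two features on each side, and a penalty on one inner product stands in for reconstruction. That theorem gives exact orthogonality provided an orthogonal configuration already minimizes the cross-entropy. \textbf{We know of no earlier alignment theorem in which features and head are optimized together.}

The autoencoder is due to Elhage et al.\ \cite{elhage}, who observed that important features receive dimensions of their own. Scherlis et al.\ \cite{scherlis} derived an importance threshold for this in a model with quadratic activations and no attention, where the loss has a closed form. Our result is similar in spirit, but we have no formula for the optimal ReLU autoencoder and must argue without one. Ivanov et al.\ \cite{ivanov} study the feature geometry of the autoencoder alone by spectral methods. For attention, Lee et al.\ \cite{lee} recover feature subspaces from contrastive query--key covariances, and Boncoraglio et al.\ \cite{bonc} characterize the spectrum of a trained head in a high-dimensional limit. Neither trains the input feature dictionary.

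Our proof follows the general pattern of exact penalty arguments \cite{han}. One step merges coordinates with random signs. This is the ``rank-one trick'' of Ollivier, Tallec and Charpiat \cite{ollivier}, developed for unbiased low-rank approximation in \cite{benzing,barnes}.

\section{Methods}\label{sec:methods}

We use the toy model of \cite{flc}. The features are the columns $w_1,\dots,w_N$ of $W\in\R^{D\times N}$. The query is $r=Wf$ and the keys are $s_j=Wg_j$ for $j=1,\dots,m$, where $m\ge2$. All coordinates of $f,g_1,\dots,g_m$ are i.i.d.\ in $[0,1]$, with mean $\mu$ and variance $\nu>0$. This covers the Bernoulli strengths in the theorems of \cite{flc}. It also covers the \emph{toy law} of their experiments, under which a strength is uniform on $[0,1]$ with probability $p$ and zero otherwise, so that $\nu=p/3-p^2/4$.

For $M\in\R^{N\times N}$ let $\pi_M$ be the softmax of $(f^\top Mg_j)_{j\le m}$. The target attention is $\pi_T$ for a given matrix $T\ne0$. The head outputs $\pi_{W^\top\Omega W}$, where $\Omega\in\R^{D\times D}$ has rank at most the head dimension $H$. With $z_+=\max(z,0)$, the objective is
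\begin{equation}\label{eq:loss}
\cL(W,b,\Omega)=\E\big\|f-(W^\top Wf+b)_+\big\|^2
+\lambda\underbrace{\E\,\mathrm{KL}(\pi_T\,\|\,\pi_{W^\top\Omega W})}_{\La}
+\eta\nu\|W\|_F^2 .
\end{equation}
Here $\La$ is the cross-entropy minus a constant. The \emph{features of interest} are those indexed by a nonzero row or column of $T$. The main example is a \emph{pair target}
\[
T=\sum_{a=1}^k t_a\,e_{i_a}e_{i'_a}^\top,\qquad t_1\ge\dots\ge t_k>0,
\]
in which the $i_a$ are distinct and the $i'_a$ are distinct.

\paragraph{Why weight decay?} The last term of \eqref{eq:loss} is our only addition to the loss of \cite{flc}, and $\eta$ may be any number in $(0,1]$. Without it, a feature can become readable by growing very long while still sharing its dimension. One can instead take $\eta=0$ and require $\|w_i\|\le1$, at the price of a threshold linear in $N$ (Corollary~\ref{cor:variants}).

\section{Learned Features Align Exactly}

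Precise statements and all proofs are in Appendix~\ref{app}.

\paragraph{Multi-Feature-Pair Alignment.}
\begin{thm}(Informal) Take a pair target with $k\le H$ pairs and at most $D$ features of interest. There is a finite $\lambda_0$, bounded independently of $N,D,H$ and $m$, such that for $\lambda\ge\lambda_0$ every global minimizer of \eqref{eq:loss} has the following form. Each feature of interest has squared norm $\gamma=1-\eta/2$ and is orthogonal to every other feature, and
\[
\Omega^\star=\gamma^{-2}\sum_{a=1}^k t_a\,w_{i_a}w_{i'_a}^\top .
\]
\end{thm}

This formula is a singular value decomposition. The singular vectors are the normalized features, ordered by their target logits, and the singular values are $t_a/\gamma$. These are the patterns reported in Figures 1(b,c) and 2 of \cite{flc}. The formal theorem also covers more general $T$ and approximate minimizers. For the toy law, $\lambda_0$ is polynomial in $k$, $t_1$, $1/t_k$, $1/p$ and $1/\eta$.

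\emph{Why is the alignment exact?} Let $P$ project onto the row space of $W$. A linear probe reads feature $i$ without interference exactly when its \emph{leverage} $P_{ii}$ is $1$. Let $\delta$ be the sum of $1-P_{ii}$ over the features of interest. The attention loss is at least a multiple of $\min(\delta,1)$. When $\delta$ is small, the other features have only $O(\delta)$ energy in the span of the probes, and we can move them out of that span at a reconstruction cost of $O(\delta)$. The gain and the penalty have the same order, so a finite $\lambda$ forces $\delta=0$. Independence of the strengths then makes orthogonality strictly optimal.

\paragraph{The Hypotheses Are Needed.}
\begin{thm}(Informal) In a three-feature model with sparse features and target logit $t\le1$, the weight $\lambda$ needed for exact orthogonalization has order $1/(pt^2)$, matching Theorem~\ref{thm:main}. Without norm control, orthogonalization can be suboptimal for every $\lambda$.
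\end{thm}

\paragraph{Frozen Features.} Isotropic unit vectors all have leverage $D/N$. So if $N>D$ and the features are frozen, no head reproduces the presence target, and the formal theorem of \cite{flc} does not apply to it.

\begin{thm}(Informal) Freeze the features and use the presence target for one pair $(x_1,y_1)$. If $y_1$ has small leverage, the optimal head is close to rank one. Its right direction is $\Sigma_Y^{-1}y_1$ and its left direction is $(\E rr^\top)^{-1}(\beta_1x_1+\beta_0\E r)$, with $\beta_0,\beta_1>0$.
\end{thm}

When the mean query $\E r$ is zero, this confirms the informal version of Theorem 1 in \cite{flc} to leading order. In general that version fails, although the formal theorem is correct. Corollary~\ref{cor:iso} gives isotropic features for which the angle between the top left singular vector and $x_1$ tends to $90^\circ$.

\section{Sparse Attention Decomposition}

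The test for alignment proposed in \cite{flc}, building on \cite{fc}, is that a logit should have few large terms when expanded in the singular vectors of the head. At the minimizers of Theorem~\ref{thm:main} this prediction becomes an identity. For all tokens $r=Wf$ and $s=Wg$, the $a$-th term is
\begin{equation}\label{eq:sad}
(r^\top u_a)\,\sigma_a\,(v_a^\top s)=t_a\,f_{i_a}\,g_{i'_a}.
\end{equation}
It is nonzero exactly when pair $a$ is present, however many other features the tokens contain.

\section{Discussion}

\paragraph{Limitations.} Our results concern global minimizers and minimizing sequences of the population loss. We do not show that gradient descent finds them. The constants are far from tight and do not certify the value $\lambda=4$ used in \cite{flc}. We assume independent strengths, a query independent of the keys, and no weight decay on the head. The case of more pairs than head dimensions remains open.

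\paragraph{Several heads.} The authors of \cite{flc} ask how several heads divide features among their singular vectors. When each head has its own target, Corollary~\ref{cor:variants} gives an answer in this model. Every head aligns with its own pairs, and heads that use the same feature share the corresponding singular vector.

\section{Conclusions}

In the toy model, a finite weight on the attention loss takes every attended feature out of superposition and makes it a singular vector of the head. Isotropy is not assumed, and with frozen features it would not have been enough.

\appendix
\setcounter{thm}{0}

\section{Theoretical Results}\label{app}

\subsection{Roadmap to the Theorems}
\begin{description}
\item[Theorem~\ref{thm:main}] is the exact alignment theorem. Lemmas~\ref{lem:kl} and~\ref{lem:lev} bound what attention loses when features of interest share dimensions. Lemmas~\ref{lem:single}--\ref{lem:merge} bound what reconstruction gains.
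\item[Theorem~\ref{thm:necessary}] gives two examples showing that the hypotheses are needed.
\item[Theorem~\ref{thm:frozen}] treats frozen features and is independent of the other two.
\end{description}

\subsection{Analysis of SVF Alignment}

\subsubsection{Setting}

We keep the notation of Section~\ref{sec:methods}. Let $I$ index the features of interest, let $J$ be its complement, and put $K=|I|$. Assume
\[
K\le D\le N,\qquad \rank T\le H,\qquad 0<\eta\le1 .
\]

\paragraph{Target.} Define
\[
B=\sum_{i,j}|T_{ij}|,\qquad
\tau^2=\min\Big\{1,\ \text{smallest eigenvalue of }(TT^\top+T^\top T)_{II}\Big\},
\]
and assume $\tau>0$. For a pair target the matrix in this definition is diagonal, and $\tau\ge\min(1,t_k)$.

\paragraph{Constants.} Put
\[
\gamma=1-\frac\eta2,\qquad \phi=\nu\Big(\eta-\frac{\eta^2}4\Big),\qquad
A=\min\Big\{\frac N{\eta D},\ \frac{144}{\eta^2\nu\mu^6}\Big\}\ge1,\qquad
\kappa=\frac{e^{-2B}}{100}.
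\]
For the toy law one may instead take $\kappa=e^{-8}(1+B)^{-7}/14400$ throughout.

\paragraph{Autoencoder cost.} For $V\in\R^{d\times n}$ with columns $V_j$, and a strength vector $f$ of length $n$, let
\[
F_j(V)=\min_{c\in\R}\E\big(f_j-((V^\top Vf)_j+c)_+\big)^2+\eta\nu\|V_j\|^2,\qquad
F(V)=\sum_jF_j(V).
\]
The minimum exists because the error is continuous in $c$, constant for very negative $c$, and divergent as $c\to\infty$. A zero column costs $\nu$. Let $F^\star(n,d)$ be the infimum of $F$ over $\R^{d\times n}$. In particular $F^\star(n,0)=n\nu$.

\paragraph{Standard facts.} We use $\min(x^2,1)\ge x^2-x^4/4$, and Khintchine's inequality $\E(\sum a_i\xi_i)^4\le3(\sum a_i^2)^2$ for independent uniform signs $\xi_i$. Let $f'$ be an independent copy of $f$, let $\|a\|=1$, and put $\zeta=a^\top(f-f')$. Conditioning on the magnitudes $|f_i-f_i'|\le1$ gives
\begin{equation}\label{eq:four}
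\E\zeta^2=2\nu,\qquad \E\zeta^4\le6\nu,\qquad \E\min(\zeta^2,1)\ge\nu/2 .
\end{equation}
We also use the Berry--Esseen theorem \cite{shev}. If $X_l$ are independent and centered with total variance $\sigma^2$, the distribution function of $\sum X_l/\sigma$ is uniformly within $0.56\sum\E|X_l|^3/\sigma^3$ of the standard normal one.

\subsubsection{Lemmas}

\begin{lemma}\label{lem:kl}
For all $T,M\in\R^{N\times N}$, with $B$ and $\kappa$ defined from $T$ as above,
\[
\E\,\mathrm{KL}(\pi_T\|\pi_M)\ \ge\ \kappa\nu^2\min\{\|M-T\|_F^2,1\}.
\]
\end{lemma}

Taking $T=X^\top\Omega_TY$ and $M=X^\top\Omega Y$ gives a quantitative form of the formal Theorem 1 of \cite{flc}, for a teacher of any rank.

\begin{proof}
Write $\Delta=M-T$, $\pi=\pi_T$, $d_j=f^\top\Delta g_j$ and $c=\log\sum_j\pi_je^{d_j}$. The function $\psi(x)=e^{-|x|}-1+|x|$ is even and convex, and $\frac13\min(x^2,1)\le\psi(x)\le e^x-1-x$. Hence
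\begin{equation}\label{eq:pairs}
\mathrm{KL}(\pi\|\pi_M)=\sum_j\pi_j\big(e^{d_j-c}-1-(d_j-c)\big)
\ge\sum_j\pi_j\psi(d_j-c)\ge\sum_{i\ne j}\pi_i\pi_j\,\psi\Big(\frac{d_i-d_j}2\Big).
\end{equation}
The last sum does not increase when $\Delta$ is scaled down, so in bounding it we may assume $\|\Delta\|_F\le1$.

Partition $[0,1]$ into cells, in each of which a strength has conditional variance at least $\nu_0$. Let $\mathcal C$ record the cell of every coordinate of $f,g_1,\dots,g_m$. Given $\mathcal C$, the coordinates are still independent. Draw conditionally independent copies $f'$ and $g_i'$, and set $Z=(f-f')^\top\Delta(g_i-g_i')$. For $j\neq i$, $Z$ is a signed sum of four variables, each with the conditional law of $d_i-d_j$. Convexity therefore gives
\[
\E[\psi(Z/8)\mid\mathcal C]\le\E[\psi((d_i-d_j)/2)\mid\mathcal C].
\]
Given also the magnitudes of the coordinates of $f-f'$ and $g_i-g_i'$, we have $Z=\sum c_{ab}\xi_a\xi'_b$ with independent signs and $\sum c_{ab}^2\le1$. Khintchine's inequality, used twice together with Minkowski's, bounds its fourth moment by $9(\sum c_{ab}^2)^2\le9\sum c_{ab}^2$. So $\E[Z^4\mid\mathcal C]\le9\E[Z^2\mid\mathcal C]$. Also $\E[Z^2\mid\mathcal C]\ge4\nu_0^2\|\Delta\|_F^2$. It follows that
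\begin{equation}\label{eq:cell}
\E\Big[\psi\Big(\frac{d_i-d_j}2\Big)\,\Big|\,\mathcal C\Big]
\ge\frac13\Big(\frac1{64}-\frac9{4\cdot8^4}\Big)\E[Z^2\mid\mathcal C]
\ge\frac{\nu_0^2}{50}\|\Delta\|_F^2 .
\end{equation}

For a general law use one cell, so that $\nu_0=\nu$. For fixed $f$ the target logits lie in an interval of length $B$, so $\pi_j\ge e^{-B}/m$. Since $m(m-1)\ge m^2/2$, \eqref{eq:pairs} and \eqref{eq:cell} give the claim with $\kappa=e^{-2B}/100$.

For the toy law use $n=\lfloor B\rfloor+1$ intervals of equal length as cells. In each cell the uniform component has conditional probability at least $p/n$. So the conditional variance is at least $p/(12n^3)$, and we may take $\nu_0=\nu/(4n^3)$. Given $\mathcal C$, each target logit varies by at most $2B/n\le2$. Thus $\pi_i\pi_j\ge e^{-8}\E[\pi_i\pi_j\mid\mathcal C]$, and the expectation of \eqref{eq:pairs} is at least
\[
\frac{e^{-8}\nu^2}{800\,n^6}\,\|\Delta\|_F^2\ \E\Big[1-\sum_j\pi_j^2\Big].
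\]
It remains to bound the last expectation below by $1/(18n)$. Fix $f$, so that the logits are i.i.d., and cover their range by $n$ disjoint unit intervals. Let $q_l$ be the probability that the largest logit lies in interval $l$. Split the keys into groups of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. By symmetry, breaking ties at random, the maximum of group $a$ lies in interval $l$ with probability at least $q_lm_a/m$. The two group maxima are independent, so they share an interval with probability at least $(m_1m_2/m^2)\sum_lq_l^2\ge2/(9n)$. On that event $\sum_j\pi_j^2\le\max_j\pi_j\le1/(1+e^{-1})<3/4$.
\end{proof}

\begin{lemma}\label{lem:lev}
Let $P$ be the orthogonal projection onto the row space of $W$, and let $\delta=\sum_{i\in I}(1-P_{ii})$.
\begin{itemize}
\item[(a)] For every $\Omega$, $\ \tau^2\delta\le2\|W^\top\Omega W-T\|_F^2$.
\item[(b)] If $\delta\le1/2$, some rank-$K$ orthogonal projection $\Pi$ on $\R^D$ satisfies $\|\Pi W_J\|_F^2\le2\delta\|W_I\|_F^2$.
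\end{itemize}
\end{lemma}

\begin{proof}
(a) The projection $\Id-P$ annihilates $W^\top\Omega W$ on either side. Hence
\[
2\|W^\top\Omega W-T\|_F^2\ge\|(\Id-P)T\|_F^2+\|T(\Id-P)\|_F^2
=\tr\big((\Id-P)(TT^\top+T^\top T)\big)\ge\tau^2\delta .
\]
The last step uses that $TT^\top+T^\top T$ is supported on $I\times I$ and that $(\Id-P)_{II}\succeq0$.

(b) We have $P_{II}\succeq\frac12\Id$. The columns of $P$ lie in the range of $W^\top$, so there is $U\in\R^{D\times K}$ with $W_I^\top U=\Id$ and $W_J^\top U=P_{JI}P_{II}^{-1}$. Since $P_{IJ}P_{JI}=P_{II}-P_{II}^2$,
\[
\|W_J^\top U\|_F^2=\tr\big(P_{II}^{-1}(\Id-P_{II})\big)\le2\delta .
\]
Let $\Pi$ project onto the range of $U$. Then $\Pi=UW_I^\top\Pi$, so $\|W_J^\top\Pi\|_F\le\|W_J^\top U\|_F\|W_I\|_F$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $V\in\R^{d\times n}$.
\begin{itemize}
\item[(a)] Deleting or zeroing columns other than $V_j$ does not increase $F_j$.
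\item[(b)] $F_j(V)\ge\phi$, with equality if and only if $\|V_j\|^2=\gamma$ and $V_j$ is orthogonal to all other columns.
\item[(c)] Each $F_j$ is continuous and $F^\star(n,d)$ is attained. If $n\ge d$, every minimizer has rank $d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on the strengths of the removed features. They are independent of the others, and their contribution to the pre-activation of feature $j$ only shifts the bias.

(b) Let $Q(\rho,c)=\E(f_j-(\rho f_j+c)_+)^2+\eta\nu\rho$ for $\rho\ge0$. If $\rho>1$, then $Q>\eta\nu>\phi$. If $\rho\le1$ and $c\ge0$, the ReLU acts as the identity and
\[
Q(\rho,c)=\phi+\nu(\rho-\gamma)^2+\big(c-(1-\rho)\mu\big)^2 .
\]
If $\rho\le1$ and $c<0$, then $(\rho f_j+c)_+\le\rho f_j\le f_j$, so $Q(\rho,c)\ge Q(\rho,0)$, strictly when $\rho>0$. Thus $Q\ge\phi$, with equality only at $(\gamma,(1-\gamma)\mu)$. By independence, at the optimal bias $c$,
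\[
F_j(V)=\E\,Q\Big(\|V_j\|^2,\ c+\sum_{l\ne j}(V_j^\top V_l)f_l\Big)\ge\phi .
\]
Equality forces $\|V_j\|^2=\gamma$ and makes the second argument almost surely constant. Its variance is $\nu\sum_{l\ne j}(V_j^\top V_l)^2$, which must therefore vanish. The converse is immediate.

(c) At a fixed bias, the root mean square error of feature $j$ changes by at most the $\ell_1$ norm of the change in row $j$ of $V^\top V$. This gives continuity, and $F(V)\ge\eta\nu\|V\|_F^2$ gives attainment. Suppose a minimizer has rank less than $d\le n$. Its columns cannot all be nonzero and mutually orthogonal, so $F_j>\phi$ for some $j$. Replace $V_j$ by a vector of squared norm $\gamma$ orthogonal to the range of $V$. Then $F_j$ drops to $\phi$, and by (a) no other cost increases. This is a contradiction.
\end{proof}

The next lemma is what makes the threshold independent of $N$.

\begin{lemma}\label{lem:prune}
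Let $V\in\R^{D\times n}$ with $n\le N$. Then $F(V)\ge n\nu-2\nu\|V\|_F^2$. Moreover, by zeroing some columns one can achieve $\|V\|_F^2\le AD$ without increasing $F$.
\end{lemma}

\begin{proof}
Let $G=V^\top V$. Fix $j$, let $z=(Gf)_j+c$ with the optimal bias, and put $R=\E(f_j-z_+)^2$. As a function of $f_j$, the output $z_+$ is $G_{jj}$-Lipschitz. So $\Cov(f_j,z_+)\le\nu G_{jj}$ by independence, and
\begin{equation}\label{eq:gain}
R=\nu-2\Cov(f_j,z_+)+\E(z_+-\mu)^2\ \ge\ \nu-2\nu G_{jj}+\E(z_+-\mu)^2 .
\end{equation}
Summing over $j$ proves the first claim.

Now repeatedly zero any column with $F_j>\nu$. By Lemma~\ref{lem:single}(a) this does not increase $F$. At the end every $F_j\le\nu$. So $R\le\nu$ and $G_{jj}\le1/\eta$ for each $j$. In particular $|G_{jl}|\le1/\eta$ for all $j,l$, and $\tr G\le N/\eta$.

Fix a nonzero column $j$ and put $\omega^2=\sum_lG_{jl}^2$. We bound $\omega$ in two ways. First, \eqref{eq:gain} gives $\E(z_+-\mu)^2\le2\nu G_{jj}$, and $|z_+-\mu|\ge\min(|z-\mu|,\mu)$. For an independent copy $z'$ of $z$, \eqref{eq:four} and the triangle inequality then give
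\[
\frac\nu2\min(\omega^2,\mu^2)\le\E\min\big((z-z')^2,\mu^2\big)\le4\,\E(z_+-\mu)^2\le8\nu G_{jj}.
\]
Thus $\min(\omega^2,\mu^2)\le16G_{jj}$.

Second, $z_+(2f_j-z_+)$ is at most $1$ and is positive only if $0<z<2$. The variable $z$ has variance $\nu\omega^2$, and its centered summands are bounded by $1/\eta$. By $R\le\nu$ and Berry--Esseen,
\[
\mu^2\le\E f_j^2-R=\E\,z_+(2f_j-z_+)\le\Pr(0<z<2)
\le\frac{2}{\sqrt{2\pi\nu}\,\omega}+\frac{1.12}{\eta\sqrt\nu\,\omega}\le\frac3{\eta\sqrt\nu\,\omega}.
\]
Thus $\omega^2\le9/(\eta^2\nu\mu^4)$.

If $\omega\le\mu$, then $\omega^2\le16G_{jj}$. Otherwise $16G_{jj}/\mu^2\ge1$. In both cases $\omega^2\le A_0G_{jj}$ with $A_0=144/(\eta^2\nu\mu^6)$. Summing over $j$ and using $\rank G\le D$, we get $(\tr G)^2/D\le\|G\|_F^2\le A_0\tr G$. So $\tr G\le A_0D$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $V\in\R^{D\times n}$ with $n\le N$, and let $\Pi$ be any rank-$K$ orthogonal projection on $\R^D$. Then
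\[
F^\star(n,D-K)\le F(V)+4\nu AK\min\{\|\Pi V\|_F^2,\ AK\}.
\]
\end{lemma}

\begin{proof}
Zeroing columns does not increase $\|\Pi V\|_F$, so by Lemma~\ref{lem:prune} we may assume $\|V\|_F^2\le AD$. Rotate $\R^D$ so that the rows $y_1^\top,\dots,y_D^\top$ of $V$ are orthogonal, with squared norms $a_1\le\dots\le a_D$. These are the eigenvalues of $VV^\top$, and their average is at most $A$. Hence
\[
\epsilon:=a_1+\dots+a_K\le\min\{\|\Pi V\|_F^2,AK\}.
\]
If $D=K$, Lemma~\ref{lem:prune} gives $F^\star(n,0)=n\nu\le F(V)+2\nu\epsilon$, which suffices.

If $D>K$, replace the first $K+1$ rows by the single row $\sum_{l\le K+1}\xi_ly_l^\top$, with independent uniform signs. The result $\tilde V$ has $D-K$ rows and the same Frobenius norm as $V$. Its Gram matrix is $V^\top V+E$, where
\[
E=\sum_{\substack{l,l'\le K+1\\ l\ne l'}}\xi_l\xi_{l'}\,y_ly_{l'}^\top,\qquad \E_\xi E=0,\qquad
\|E\|_F^2=\sum_{\substack{l,l'\le K+1\\ l\ne l'}}a_la_{l'}\le2\epsilon A(K+1)\le4AK\epsilon .
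\]
Let $b$ be the optimal bias vector for $V$, and use $b-\mu E\mathbf 1$ for $\tilde V$. The pre-activations then change from $z$ to $\tilde z=z+E(f-\mu\mathbf 1)$, and $\E_\xi\tilde z=z$. For $x\ge0$ the function
\[
u\longmapsto(x-u_+)^2-u^2=x^2-2xu_+-\min(u,0)^2
\]
is concave. Jensen's inequality in $\xi$ therefore gives
\[
\E_\xi\|f-\tilde z_+\|^2\le\|f-z_+\|^2+\E_\xi\|\tilde z-z\|^2 .
\]
Averaging over $f$ yields $\E_\xi F(\tilde V)\le F(V)+\nu\,\E_\xi\|E\|_F^2\le F(V)+4\nu AK\epsilon$. Some choice of signs achieves this bound.
\end{proof}

\subsubsection{Results}

\begin{thm}\label{thm:main}
\emph{\textbf{Exact Alignment under Joint Training.}}
In the setting above, suppose
\[
\lambda\ \ge\ \lambda_0:=\frac{288\,A^3K^3}{\eta\,\kappa\,\nu\,\tau^2}.
\]
Then $\cL$ attains its minimum, which equals $\cL^\circ:=K\phi+F^\star(N-K,D-K)$. Every global minimizer satisfies:
\begin{itemize}
\item[(i)] $W^\top w_i=\gamma e_i$ for all $i\in I$;
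\item[(ii)] $\Omega=\gamma^{-2}\,WTW^\top$.
\end{itemize}
Moreover, along any sequence of parameters with $\cL\to\cL^\circ$, we have $W^\top w_i\to\gamma e_i$ for $i\in I$ and $\|\Omega-\gamma^{-2}WTW^\top\|_F\to0$.
\end{thm}

Since $A\le144/(\eta^2\nu\mu^6)$, the threshold is bounded in terms of $K,B,\tau,\eta,\mu,\nu$ alone.

\begin{proof}
\emph{Step 1: the value $\cL^\circ$ is attained.} Choose the features of interest mutually orthogonal, with squared norm $\gamma$. Place a minimizer for $F^\star(N-K,D-K)$ in their orthogonal complement, and use optimal biases. Let $\Omega=\gamma^{-2}WTW^\top$, which has rank at most $H$. Since (i) holds and $T$ is supported on $I\times I$, we get $W^\top\Omega W=T$. So $\cL=\cL^\circ$.

\emph{Step 2: a lower bound at every parameter.} Fix any $(W,b,\Omega)$ and put
\[
\mathcal E=\sum_{i\in I}\big(F_i(W)-\phi\big)\ge0,\qquad \Gamma=F^\star(N-K,D-K)-F(W_J).
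\]
By Lemma~\ref{lem:single}(a), $\sum_{j\in J}F_j(W)\ge F(W_J)$. Therefore
\[
\cL-\cL^\circ\ge\mathcal E+\lambda\La-\Gamma .
\]
We show that $\Gamma\le\frac12(\mathcal E+\lambda\La)$. Lemma~\ref{lem:merge} always gives $\Gamma\le4\nu A^2K^2$, which settles the case $\mathcal E\ge8\nu A^2K^2$. In the remaining case,
\[
\eta\nu\|W_I\|_F^2\le K\phi+\mathcal E\le9\nu A^2K^2 .
\]
If $\delta\le1/2$, Lemmas~\ref{lem:lev}(b) and~\ref{lem:merge} give $\Gamma\le4\nu AK\cdot2\delta\cdot9A^2K^2/\eta$. If $\delta>1/2$, we use $\Gamma\le4\nu A^2K^2$ again. Either way, by Lemmas~\ref{lem:lev}(a) and~\ref{lem:kl},
\[
\Gamma\le\frac{36\nu A^3K^3}{\eta}\min(2\delta,1)
\le\frac{144\nu A^3K^3}{\eta\tau^2}\min\{\|W^\top\Omega W-T\|_F^2,1\}
\le\frac{\lambda_0}2\La .
\]
We conclude that, for all parameters,
\begin{equation}\label{eq:key}
\cL-\cL^\circ\ \ge\ \tfrac12\big(\mathcal E+\lambda\La\big).
\end{equation}
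In particular $\cL^\circ$ is the minimum.

\emph{Step 3: the form of the minimizers.} Take a sequence with $\cL\to\cL^\circ$. By \eqref{eq:key} and Lemma~\ref{lem:kl}, $\mathcal E\to0$ and $W^\top\Omega W\to T$. Weight decay keeps $W$ bounded, so it suffices to prove the stated limits along subsequences on which $W$ converges, say to $\bar W$.

By continuity $F_i(\bar W)=\phi$ for $i\in I$, so $\bar W$ satisfies (i) by Lemma~\ref{lem:single}(b). The columns of $\bar W_J$ thus lie in the $(D-K)$-dimensional orthogonal complement of the columns of $\bar W_I$. Since $F(\bar W)\le\cL^\circ$, they form a minimizer for $F^\star(N-K,D-K)$. By Lemma~\ref{lem:single}(c) they span that complement, so $\bar W$ has rank $D$. Far enough along the subsequence,
\[
\Omega=(WW^\top)^{-1}W\,(W^\top\Omega W)\,W^\top(WW^\top)^{-1}.
\]
Hence $\Omega$ converges to the unique solution $\bar\Omega$ of $\bar W^\top\bar\Omega\bar W=T$. As in Step 1, this solution is $\gamma^{-2}\bar WT\bar W^\top$. This proves the last claim. Applying it to a constant sequence gives (i) and (ii).
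\end{proof}

\begin{cor}\label{cor:svd}
\emph{\textbf{Singular Vectors and Singular Values.}}
For a pair target and $\lambda\ge\lambda_0$, the head of every global minimizer has rank $k$ and a singular value decomposition with
\[
u_a=w_{i_a}/\sqrt\gamma,\qquad v_a=w_{i'_a}/\sqrt\gamma,\qquad\sigma_a=t_a/\gamma\qquad(a=1,\dots,k).
\]
It satisfies \eqref{eq:sad}, and it is unique up to signs if the $t_a$ are distinct.
\end{cor}

\begin{proof}
By (i), both $(u_a)$ and $(v_a)$ are orthonormal, and by (ii), $\Omega=\sum_a\sigma_au_av_a^\top$. Uniqueness is the usual property of distinct singular values. Finally, (i) gives $r^\top u_a=\sqrt\gamma f_{i_a}$ and $v_a^\top s=\sqrt\gamma g_{i'_a}$.
\end{proof}

\begin{cor}\label{cor:variants}
\emph{\textbf{Two Variants.}}
\begin{itemize}
\item[(a)] Let several heads $\Omega_l$ share $W$, with targets $T_l$ of rank at most $H$, and let $\La$ be the sum of their losses. Let $I$ index all their features of interest, still with $K\le D$. Define $\tau>0$ from $\sum_l(T_lT_l^\top+T_l^\top T_l)$, and let $B$ be the largest of its values over the heads. Then Theorem~\ref{thm:main} holds with $\Omega_l=\gamma^{-2}WT_lW^\top$.
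\item[(b)] With one head, let $\eta=0$ and constrain $\|w_i\|\le1$ for all $i$. Then Theorem~\ref{thm:main} holds with $\gamma=1$, $\phi=0$ and $\lambda_0=16KN/(\kappa\nu\tau^2)$, where $F^\star$ is computed under the same constraint.
\end{itemize}
\end{cor}

\begin{proof}
(a) Put $x_l=\|W^\top\Omega_lW-T_l\|_F^2$. Summing the trace inequality in Lemma~\ref{lem:lev}(a) over heads gives $\tau^2\delta\le2\sum_lx_l$. Lemma~\ref{lem:kl} gives $\La\ge\kappa\nu^2\min(\sum_lx_l,1)$. The rest of the proof is unchanged.

(b) Lemma~\ref{lem:single} holds with the same proof, since $\rho>1$ cannot occur and compactness gives attainment. Steps 1 and 3 also carry over. For Step 2, first note that $\Gamma\le F^\star(N-K,D-K)\le N\nu$. If $\delta\le1/2$, replace $W_J$ by $(\Id-\Pi)W_J$, with $\Pi$ from Lemma~\ref{lem:lev}(b). This respects the constraint and changes the Gram matrix by at most $\|\Pi W_J\|_F^2\le2\delta K$ in Frobenius norm. Shifting the bias as in Lemma~\ref{lem:merge} and using the triangle inequality in $L^2$,
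\[
\sqrt{F^\star(N-K,D-K)}\le\sqrt{F(W_J)}+2\delta K\sqrt\nu .
\]
So $\Gamma\le4\nu\sqrt N K\delta$. In all cases $\Gamma\le2\nu KN\min(2\delta,1)\le\frac12\lambda_0\La$, which gives \eqref{eq:key}.
\end{proof}

\subsection{Limits of Feature Orthogonalization}

\subsubsection{Setting}
Use the toy law, $D=2$, and $T=t\,e_1e_2^\top$ with $t>0$. Call a parameter \emph{orthogonalized} if each of $w_1,w_2$ is nonzero and orthogonal to all other features. All remaining features are then zero.

\subsubsection{Results}

\begin{thm}\label{thm:necessary}
\emph{\textbf{Both Hypotheses Are Needed.}}
\begin{itemize}
\item[(a)] Let $N=3$, $p\le1/10$, $t\le1$ and $0<\eta\le1/2$. If $0\le\lambda\le1/(8\nu t^2)$, no global minimizer is orthogonalized. If $\lambda\ge C/(\eta^4\nu t^2)$, for an absolute constant $C$, all of them are.
\item[(b)] Let $N=5$, $p\le1/20$ and $\eta=0$, with no norm constraint. For every $\lambda\ge0$, the infimum of $\cL$ is strictly smaller than its infimum over orthogonalized parameters.
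\end{itemize}
\end{thm}

\begin{proof}
(a) The second claim is Theorem~\ref{thm:main} with $K=2$, $\tau=t$, $B\le1$ and $A\le3/(2\eta)$. For the first, an orthogonalized parameter has $\cL\ge2\phi+\nu$. Take instead $w_1=-w_3=(1,0)$ with zero biases, $w_2=(0,\sqrt\gamma)$ with its optimal bias, and $\Omega=0$. Features 1 and 3 each have error $\E\min(f_1,f_3)^2=p^2/6$. Since $\nu\ge0.3p$, the saving before the attention term is
\[
\nu+\phi-2\eta\nu-p^2/3\ \ge\ \big(\tfrac7{16}-\tfrac19\big)\nu\ >\ \nu/4 .
\]
The target logits $\ell_j$ lie in $[0,1]$, so $\pi_{uT}(j)\le e/m$ for $0\le u\le1$. Hence
\[
\La=\E\int_0^1u\Var_{j\sim\pi_{uT}}(\ell_j)\,du\le\frac e2\,\E\ell_1^2=\frac e2\,t^2(p/3)^2\le2t^2\nu^2 .
\]
So $\lambda\La\le\nu/4$, and this parameter is strictly better.

(b) An orthogonalized parameter has $\cL\ge3\nu=p-3p^2/4$. Let $L\to\infty$ and take
\[
w_1=(L,L^2),\quad w_2=(-L,L^2),\quad w_3=(1,-1/L),\quad w_4=(-1,-1/L),\quad w_5=(0,-1).
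\]
Let $a_\pm=(\pm1/(2L),\,1/(2L^2))$ and $\Omega=t\,a_+a_-^\top$. Then $W^\top a_+\to e_1$ and $W^\top a_-\to e_2$, so $\La\to0$. Choose $b_1,b_2$ so negative that the first two outputs vanish, which costs $2p/3$. Set the other biases to zero.

For $j\ge3$ we have $\|w_j\|^2\to1$, and $w_j^\top w_l\le1/L$ for $l\ne j$. So output $j$ always lies in $[0,f_j+o(1)]$, and it equals $f_j+o(1)$ when no other feature is present. Its error is at most $4p\cdot p/3+o(1)$. Thus $\inf\cL\le2p/3+4p^2<p-3p^2/4$.
\end{proof}

\subsection{Frozen Features}

\subsubsection{Setting}
As in \cite{flc}, fix $X,Y\in\R^{D\times N}$ with $\Sigma_X$ and $\Sigma_Y$ invertible. Let $r=Xf$ and $s_j=Yg_j$, and minimize the attention loss over all $\Omega\in\R^{D\times D}$. We use the presence target $T=t\,e_1e_1^\top$ with $t>0$. Put
\[
\bar r=\E r,\qquad\Sigma_r=\E rr^\top=\nu\Sigma_X+\bar r\bar r^\top,\qquad
h=y_1^\top\Sigma_Y^{-1}y_1,\qquad\|\Omega\|_w=\|\Sigma_r^{1/2}\Omega\Sigma_Y^{1/2}\|_F .
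\]
Let $q=\sum_j\pi_T(j)(g_{j,1}-\mu)$, $\beta_0=\E q$ and $\beta_1=\Cov(f_1,q)$. These two constants depend only on $t$, $m$ and the strength law. Both are positive, because $u\mapsto\E[q\mid f_1=u]$ vanishes at $0$ and has derivative $t\,\E[\Var_{j\sim\pi_T}(g_{j,1})\mid f_1=u]>0$.

\subsubsection{Results}

\begin{thm}\label{thm:frozen}
\emph{\textbf{The Optimal Head in Heavy Superposition.}}
There is a constant $C$, depending only on $m$ and $\nu$, with the following property. If $C\sqrt h\le1$, a minimizer exists, and every minimizer $\Omega^\star$ satisfies
\[
\|\Omega^\star-\Omega_0\|_w\le C\sqrt h\,\|\Omega_0\|_w,\qquad
\Omega_0=\frac m{(m-1)\nu}\,\Sigma_r^{-1}(\beta_1x_1+\beta_0\bar r)\,(\Sigma_Y^{-1}y_1)^\top .
\]
\end{thm}

\begin{proof}
Put $\hat r=\Sigma_r^{-1/2}r$, $\hat s_j=(\nu\Sigma_Y)^{-1/2}(s_j-\E s_j)$ and $\Theta=\Sigma_r^{1/2}\Omega(\nu\Sigma_Y)^{1/2}$. Centering the keys does not change the softmax. So the cross-entropy is $\Phi(\Theta)-\langle\Theta,\Xi\rangle$, where
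\[
\Phi(\Theta)=\E\log\sum_je^{\hat r^\top\Theta\hat s_j},\qquad
\Xi=\E\Big[\hat r\sum_j\pi_T(j)\hat s_j^\top\Big]=\E[q\hat r]\;y_1^\top(\nu\Sigma_Y)^{-1/2}.
\]
The last equality holds because $\pi_T$ depends only on first coordinates. For the same reason $\E[qr]=\beta_1x_1+\beta_0\bar r$. Thus $\Omega_0$ corresponds to $\Theta_0=\frac m{m-1}\Xi$. Since $|q|\le1$ and $\E\hat r\hat r^\top=\Id$, we have $\|\Theta_0\|_F\le2\sqrt{h/\nu}$.

The $\hat s_j$ are independent and centered, with identity covariance. Hence $\nabla\Phi(0)=0$, and the Hessian at $0$ is $\frac{m-1}m$ times the identity. By \eqref{eq:four} and Jensen's inequality, every affine function $\ell$ of a strength vector satisfies $\|\ell\|_{L^4}\le c_\nu\|\ell\|_{L^2}$, with $c_\nu=1+(6/\nu)^{1/4}$. Applying this to the key, and then with Minkowski's inequality to the query, gives $\|\hat r^\top E\hat s_j\|_{L^4}\le c_\nu^2\|E\|_F$ for every matrix $E$. The third derivatives of log-sum-exp are bounded. So H\"older's inequality and Taylor's theorem give a constant $\Lambda=\Lambda(m,\nu)>0$ with
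\[
\big\|\nabla\Phi(\Theta)-\tfrac{m-1}m\Theta\big\|_F\le\Lambda\|\Theta\|_F^2\qquad\text{for all }\Theta .
\]
If $\Theta_0=0$, then $0$ is the unique minimizer, by convexity and the Hessian at $0$. Otherwise take $C=18\Lambda/\sqrt\nu$ and $\varrho=9\Lambda\|\Theta_0\|_F^2$, so that $\varrho\le C\sqrt h\|\Theta_0\|_F\le\|\Theta_0\|_F$. On the sphere $\|\Theta-\Theta_0\|_F=\varrho$,
\[
\langle\nabla\Phi(\Theta)-\Xi,\ \Theta-\Theta_0\rangle\ge\varrho^2/2-4\Lambda\|\Theta_0\|_F^2\,\varrho>0 .
\]
By convexity the minimum is attained, and only inside this sphere.
\end{proof}

\begin{cor}\label{cor:iso}
\emph{\textbf{Isotropy Does Not Imply Alignment.}}
Fix $t$, $m$ and the strength law. There is a sequence of isotropic sets of unit vectors $X=Y$ for which the top left singular vector $u_1$ of $\Omega^\star$ satisfies $u_1^\top x_1\to0$.
\end{cor}

\begin{proof}
Let $n$ be even, $D=2$ and $N=2n^2$. Take $n^2$ vectors from $\{\pm e_1\}$ with sum $0$, among them $x_1=e_1$. Take $n^2$ vectors from $\{\pm e_2\}$ with sum $ne_2$. Then
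\[
\Sigma_X=\Sigma_Y=n^2\Id,\qquad h=n^{-2},\qquad\bar r=\mu ne_2,\qquad\Sigma_r=n^2\operatorname{diag}(\nu,\nu+\mu^2).
\]
The condition number of $\Sigma_r$ does not depend on $n$, so Theorem~\ref{thm:frozen} gives $\|\Omega^\star-\Omega_0\|_F=O(1/n)\|\Omega_0\|_F$. The matrix $\Omega_0$ is a positive multiple of
\[
\Big(\frac{\beta_1}\nu\,e_1+\frac{\beta_0\mu n}{\nu+\mu^2}\,e_2\Big)e_1^\top .
\]
Hence $\Omega^\star/\|\Omega^\star\|_F\to e_2e_1^\top$, and $u_1\to e_2$ up to sign.
\end{proof}

\end{document}
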